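# The exact error of one-pass estimation with subquadratic memory in Gaussian index models and application to streaming PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ i.i.d. observations in $\mathbb R^p$, possibly labelled, which are standard Gaussian outside an unknown subspace of fixed dimension. Assume a positive, continuously differentiable likelihood and finite fourth moments. We determine the limit, when $p\to\infty$ and $n/p\to\tau<\infty$, of the smallest error with which a uniformly distributed subspace can be estimated in one pass with $o(p^2)$ bits of memory. The form and the computing time of the updates are unrestricted. The limit is given by an explicit differential equation and is attained by a stochastic approximation process using $O(p\log p)$ bits. Thus any further memory is asymptotically useless as long as it remains subquadratic.

We apply this result to PCA in the Gaussian model with one spike of known strength $\theta$, given a starting vector equal to a multiple of the eigenvector plus Gaussian noise of comparable norm. The process of Oja with explicit steps is then optimal among all these algorithms. To reach a squared sine $\delta$, it needs $\theta^{-2}p\,(\log(1/\delta)+O(1))$ more observations than the PCA of the running covariance matrix, $p$ tending to infinity first. Normed PCA, noisy regression and clustering are also treated.

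*AMS 2020 subject classifications:* Primary: 62L20. Secondary: 62H25, 62B10.

*Keywords:* Data Stream, Fisher Information, Memory Constraint, Online Estimation, Principal Component Analysis, Stochastic Approximation.

## 1. Introduction

An algorithm that reads a data stream must decide what to keep from each observation. For the principal component analysis (PCA) of a random vector $Z$ in $\mathbb R^p$, Monnez and Skiredj [17] study two answers. A process of the first type carries only a few vectors from one mini-batch to the next. A process of the second type uses all previous observations through their running covariance matrix, which takes about $p^2/2$ numbers. They prove that both types converge, and find in experiments that the second is generally faster. This leaves open how much of its advantage is due to memory, and how much could be recovered by better steps, a nonlinear update or a well-chosen summary of the past. We answer this question exactly, for a class of high-dimensional Gaussian models.

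The following notations are used. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the order on symmetric matrices. For a symmetric matrix $A$, $\lambda_+(A)$ is the positive part of its largest eigenvalue. This function is convex, subadditive and nondecreasing. The standard Gaussian law on $\mathbb R^d$ is $\gamma_d$. Relative entropy is denoted $\mathrm{KL}$ and mutual information $\mathcal I$; logarithms are natural.

The basic process with linear memory is that of Oja [18]:

$$X_n=\frac{(I+a_nZ_nZ_n^\top)X_{n-1}}{\|(I+a_nZ_nZ_n^\top)X_{n-1}\|}.\tag{1}$$

When $n$ and $p$ are proportional, the error of such a process follows a differential equation [4, 28]. Kinouchi and Caticha [12], Van den Broeck and Reimann [27] and Rattray and Saad [23] optimized equations of this kind over the function that multiplies the current observation; see also Opper [20] and Manoel et al. [14]. Equation (2) below is a form of their optimal learning curve. These authors optimize over updates of a prescribed form, or prescribe the summary kept between mini-batches.

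Lower bounds for arbitrary algorithms with bounded memory include those of Raz [24], Dudeja and Hsu [6], Garg et al. [10], and [15]. For Gaussian regression with negligible noise, Sharan, Sidford and Valiant [25] proved that an error $\epsilon$ requires $\Omega(p\log\log(1/\epsilon))$ observations when the memory is subquadratic. For exact labels, this bound has been raised to $2^{-16}p\log_2(1/\epsilon)$ [19]. In PCA, Mitliagkas, Caramanis and Jain [16] recover a spike with linear memory from about $p\log p$ observations, and Dey [5] locates the transition of the process of Oja at this scale. The general lower bounds give orders of magnitude. To our knowledge, the exact limiting error over all algorithms with subquadratic memory was not known, even for PCA or linear regression.

Section 2 contains the general results, Section 3 their application, Section 4 the conclusion and Section 5 the proofs.

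We prove, under assumptions H1 to H4, that no algorithm with $o(p^2)$ bits improves on the optimal learning curve (Subsection 2.1, Theorem 1). This is the main result. A mini-batch process with $O(p\log p)$ bits attains the curve (Subsection 2.2, Theorem 2). In the spiked Gaussian model with an informative start, we deduce the optimality of (1) (Subsection 3.1) and the number of observations lost with respect to the running covariance matrix (Subsection 3.2). Estimating the expectation and a diagonal metric online causes no further loss (Subsection 3.3). Regression and clustering are considered in Subsection 3.4.

## 2. Theorem of optimal error

### 2.1. Lower bound for all processes

Fix an integer $r\ge1$, a positive semidefinite $(r,r)$ matrix $J_0$, and the law of a pair $(y,\xi)$. The label $y$ takes values in a standard Borel space and has law $\nu$, and $\xi\in\mathbb R^r$. None of these depends on $p$. The label is constant in unsupervised problems. Our assumptions are the following.

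**(H1)** The pair $(y,\xi)$ has a density $L>0$ with respect to $\nu\otimes\gamma_r$, continuously differentiable in $\xi$. With $\psi=\nabla_\xi\log L(y,\xi)$, we have $E\|\psi\|^4+E\|\xi\|^4<\infty$.

**(H2)** The matrix $V$ is uniformly distributed among the $(p,r)$ matrices with orthonormal columns, and $P_V=I-VV^\top$. The observations $(y_i,Z_i)$ and a starting matrix $X_0$ are given by

$$Z_i=V\xi_i+P_Ve_i,\qquad X_0=VJ_0+p^{-1/2}\,\Xi J_0^{1/2}.$$

The $(y_i,\xi_i)$ are copies of $(y,\xi)$. The vectors $e_i$ and the $(p,r)$ matrix $\Xi$ are standard Gaussian. All these variables and $V$ are independent.

**(H3)** The number $n$ of observations satisfies $n/p\to\tau\in(0,\infty)$ when $p\to\infty$.

**(H4)** The process has states $W_i\in\{0,1\}^s$ with $s=o(p^2)$, where $W_0$ is constant and

$$W_i=f_i(W_{i-1},y_i,Z_i,X_0,\rho).$$

The $f_i$ are arbitrary measurable functions and $\rho$ is an independent random seed. An *output* is any measurable function of $(W_n,X_0,\rho)$.

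The matrix $X_0$ represents a preliminary estimate, and $J_0=0$ means that there is none. Neither $X_0$ nor the seed is counted in the memory. The process may know $L$, $J_0$ and $n$.

For a positive semidefinite $(r,r)$ matrix $J$ and an independent vector $\zeta$ of law $\gamma_r$, let

$$F(J)=E[mm^\top],\qquad m=E\big[\psi\mid y,\ J^{1/2}\xi+\zeta\big].$$

By Lemma 8, the differential equation in

$$J'(t)=F(J(t)),\qquad J(0)=J_0,\qquad Q(t)=I-(I+J(t))^{-1}\tag{2}$$

has a unique solution on $[0,\infty)$.

**Theorem 1.** *Under H1, H2, H3 and H4, let the output $\widehat\Pi$ be an orthogonal projector of rank at most $\ell=o(p)$. Then*

$$E\,\lambda_+\big(V^\top\widehat\Pi V-Q(\tau)\big)\longrightarrow0.$$

*In particular, every $(p,r)$ output $\widehat V$ satisfies $\liminf E\|\widehat V-V\|_F^2\ge\operatorname{tr}(I+J(\tau))^{-1}$.*

The first assertion is unaffected by the sign and rotation ambiguities of eigenvectors. For $r=1$, it says that the squared cosine between $V$ and any output vector is at most $J(\tau)/(1+J(\tau))+o_P(1)$.

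### 2.2. A process attaining the bound

Divide the stream into $N$ mini-batches of $\lfloor n/N\rfloor$ observations. Set $h=\tau/N$, $U_0=X_0$ and

$$U_{j+1}=U_j(I-hA_j)+\frac1p\sum_{i\in\text{mini-batch }j+1}Z_i\,\phi_j(y_i,U_j^\top Z_i)^\top.\tag{3}$$

The deterministic functions $\phi_j$ and $(r,r)$ matrices $A_j$ are specified in Section 5. Only $U_j$ and the running sum are stored.

**Theorem 2.** *Under H1, H2 and H3, there is a rounded process of type (3), using $O(p\log p)$ bits, with an output $\widehat V$ such that $\|\widehat V\|\le2$ and both $V^\top\widehat V$ and $\widehat V^\top\widehat V$ converge in probability to $Q(\tau)$. The matrix $\widehat V$ and the projector onto its range attain the two bounds of Theorem 1.*

Let $r=1$ and $0<\delta<1/(1+J_0)$. Define $\tau^*(\delta)$ as the infimum of the $\tau$ for which some process satisfying H4 has an output with $\limsup E\sin^2(\widehat V,V)\le\delta$. The two theorems give

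$$\tau^*(\delta)=\int_{J_0}^{1/\delta-1}\frac{dJ}{F(J)}\in(0,\infty].\tag{4}$$

## 3. Application to streaming PCA and related methods

In the *spiked model* there is no label, and the components of $\xi$ are independent centered Gaussian variables with variances $1+\theta_1,\dots,1+\theta_r$, where $\theta_a>0$. Given $V$, the vector $Z$ is Gaussian with covariance matrix $I+\sum_a\theta_aV_aV_a^\top$, the $V_a$ being the columns of $V$. Assumption H1 holds with $\psi_a=\theta_a\xi_a/(1+\theta_a)$. We write $\theta=\theta_1$ when $r=1$.

### 3.1. Optimality of the process of Oja

**Corollary 3.** *Consider the spiked model under H2 and H3, with $J_0$ diagonal and positive definite.*

(i) *The matrix $J(t)$ is diagonal, and its entries are determined by*

$$\log\frac{J_{aa}(t)}{J_{aa}(0)}+(1+\theta_a)\big(J_{aa}(t)-J_{aa}(0)\big)=\theta_a^2\,t.$$

*Under H4, the largest limiting mean squared cosine with $V_a$ is $J_{aa}(\tau)/(1+J_{aa}(\tau))$. These values are attained simultaneously for $a=1,\dots,r$.*

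(ii) *For $r=1$, this value is attained by the process (1), started at $X_0$ and stored with $O(p\log p)$ bits, with steps*

$$a_i=\frac{\theta}{p\,\big(1+(1+\theta)J(i/p)\big)}.$$

If instead $J_0=0$, then $J(t)=0$ for all $t$. Without an informative start, no process satisfying H4 reaches a nonzero limiting cosine from $O(p)$ observations.

### 3.2. Cost of not using all observations

Let $\tau^{\rm all}(\delta)$ be the value of $\tau$ at which the leading eigenvector of $\sum_{i\le n}Z_iZ_i^\top$ has limiting squared sine $\delta$. This estimator does not use $X_0$.

**Corollary 4.** *In the spiked model under H2, with $r=1$, $J_0>0$ and $0<\delta<1/(1+J_0)$,*

$$\tau^*(\delta)-\tau^{\rm all}(\delta)=\frac1{\theta^2}\Big(\log\frac{1-\delta}{\delta J_0}-1-(1+\theta)J_0\Big),\qquad \tau^{\rm all}(\delta)=\frac1{\theta^2}\Big(1+(1+\theta)\frac{1-\delta}{\delta}\Big).$$

When $\delta\to0$, the ratio of the two sample sizes tends to $1$, whereas their difference, divided by $p$, is unbounded. The ratio can be large at moderate accuracy. For $\theta=1$, $J_0=0.01$ and $\delta=1/2$, the running covariance matrix needs $3p$ observations and the best process with subquadratic memory about $6.59p$.

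### 3.3. Unknown expectation and metric

As in [17], the variables may have to be centered and standardized online. Suppose that one observes $\mu+\Lambda Z_i$, where the vector $\mu$ and the positive diagonal matrix $\Lambda$ are unknown. For $r=1$, the largest coordinate of $V$ tends to $0$ in probability. The first principal axis of the normed PCA therefore makes an angle $o_P(1)$ with $V$.

**Corollary 5.** *Under the assumptions of Corollary 3 with $r=1$, suppose that the entries of $\mu$, $\Lambda$ and $\Lambda^{-1}$ are bounded uniformly in $p$. The largest limiting mean squared cosine with $V$ under H4 is still $J(\tau)/(1+J(\tau))$. It is attained with $O(p\log p)$ bits by a process that knows neither $\mu$ nor $\Lambda$.*

### 3.4. Related methods

**Corollary 6.** *Under H2, let $r=1$, $J_0=0$ and $y=\xi+\sigma\eta$, where $\xi,\eta$ are independent standard Gaussian variables and $\sigma>0$ is fixed. For $0<\delta<1$,*

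$$\tau^*(\delta)=\sigma^2\Big(\frac1\delta-1\Big)+\log\frac1\delta.$$

*The least squares estimator reaches the same squared sine at $\tau=\sigma^2(1/\delta-1)+1$.*

The logarithmic term thus has coefficient exactly $1$ at every fixed noise level. This statement does not contain the result of [19], which allows exact labels and an accuracy depending on $p$.

Assumption H1 also holds for logistic regression with Gaussian covariates, where $\psi$ is bounded. It holds for two symmetric clusters, where $\xi$ has law $\frac12N(-b,1)+\frac12N(b,1)$ and $\psi=b\tanh(b\xi)$. Formula (4) gives the optimal number of observations in both cases.

## 4. Conclusion

Under H1 to H3, the best limiting error of a one-pass algorithm is the same for all memory sizes between a multiple of $p\log p$ and $o(p^2)$ bits, and it is given by (2). For one Gaussian spike with an informative start, the process of Oja reaches it with suitable steps. The remaining advantage of the running covariance matrix is computed in Corollary 4, and no subquadratic summary recovers any part of it.

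The results require isotropic Gaussian noise outside the subspace, a fixed $r$ and $n=O(p)$. They give no rate of convergence in $p$ and do not cover noise-free labels.

## 5. Proofs

We first recall three classical results: the filtering equation ([13], Chapter 8) combined with the Itô isometry, the identity of Duncan [7], and the inequality of Talagrand [26].

**Lemma 7.** *Let $a,b$ be random vectors with finite fourth moments and $\mathcal G$ a $\sigma$-field. Let $\beta$ be a standard Brownian motion independent of $(a,b,\mathcal G)$, $Y_u=ua+\beta_u$ and $\mathcal G_u=\mathcal G\vee\sigma(Y_u)$. Then:*

(i) $E\|E[b|\mathcal G_v]\|^2-E\|E[b|\mathcal G]\|^2=\int_0^vE\|\mathrm{Cov}(b,a|\mathcal G_u)\|_F^2\,du$;

(ii) $\mathcal I(a;Y_v|\mathcal G)=\frac12\int_0^vE\operatorname{tr}\mathrm{Cov}(a|\mathcal G_u)\,du$.

*Moreover:*

(iii) *Every law $P$ on $\mathbb R^d$ has a coupling $(x,g)$ with $\gamma_d$ such that $E\|x-g\|^2\le2\,\mathrm{KL}(P\|\gamma_d)$.*

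For $0<\varepsilon\le1$, introduce the *augmented label* $\tilde y=(y,w)$, where $w=\sqrt\varepsilon\,\psi+\zeta'$ and $\zeta'$ is an independent vector of law $\gamma_r$. Let $\pi_d=(\nu\otimes\gamma_r)\otimes\gamma_d$. The density of $(\tilde y,\xi)$ with respect to $\pi_r$ is

$$\widetilde L=L\exp\big(\sqrt\varepsilon\,\psi^\top w-\varepsilon\|\psi\|^2/2\big).$$

The Gaussian logarithmic Sobolev inequality, applied to $L(y,\cdot)$, gives $E\log L\le\frac12E\|\psi\|^2$. Hence

$$E\log L\le E\log\widetilde L\le\kappa:=E\|\psi\|^2.\tag{5}$$

Define $F_\varepsilon$ like $F$, with $\tilde y$ in place of $y$ in the conditioning and the same $\psi$. The letter $C$ denotes constants depending only on $r$, $J_0$, $\tau$ and the law of $(y,\xi)$.

**Lemma 8.** *The map $F$ is nondecreasing for $\preceq$. For positive semidefinite $J,K$,*

$$F(K)\preceq F(J)+C\lambda_+(K-J)I,\qquad F_\varepsilon(J)\preceq F(J)+C\varepsilon I.$$

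*Proof.* Say that an observation $A\xi+\zeta$ with independent standard Gaussian noise has *strength* $J=A^\top A$. Its likelihood depends on the observation, up to a factor free of $\xi$, only through $J\xi+A^\top\zeta$, whose noise has covariance $J$. Observations of equal strength are therefore equivalent, and strengths of independent observations add. This proves monotonicity.

Apply Lemma 7(i) with $a=\xi$, $b=\psi$ and $\mathcal G=\sigma(y,J^{1/2}\xi+\zeta)$. The positive semidefinite matrix $F(J+vI)-F(J)$ has trace at most $v(E\|\psi\|^4E\|\xi\|^4)^{1/2}$. Taking $v=\lambda_+(K-J)$ gives the first inequality. The second follows in the same way with $a=b=\psi$ and $v=\varepsilon$. □

Thus $F$ is Lipschitz with positive semidefinite values, and (2) has a unique solution, which is nondecreasing.

For a $(p,r)$ matrix $A$ with $\|A\|\le1$ and $f\in L^1(\pi_r)$, define

$$T_Af(\tilde y,x)=\int f\big(\tilde y,\,A^\top x+(I-A^\top A)^{1/2}\zeta\big)\,\gamma_r(d\zeta).$$

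This is a contraction from $L^1(\pi_r)$ to $L^1(\pi_p)$. Given $V$, an augmented observation $(\tilde y_i,Z_i)$ has density $T_V\widetilde L$ with respect to $\pi_p$.

**Lemma 9.** *For $f\in L^1(\pi_r)$ and $\alpha>0$, there is a constant $c$, independent of $p$, with the following property. If $B$ is a fixed $(p,r)$ matrix and $A,A'$ are i.i.d. $(p,r)$ matrices, all of norm at most $1$, then*

$$\|E\,T_Af-T_Bf\|_{L^1(\pi_p)}\le\alpha+c\,\big(E\|A^\top A'-B^\top B\|+E\|A^\top B-B^\top B\|\big)^{1/2}.$$

*Proof.* Linear combinations of functions $g(\tilde y)e^{\mathrm iu^\top\xi}$, with $g$ bounded and $u\in\mathbb R^r$, are dense in $L^1(\pi_r)$. By the contraction property, it suffices to treat one such function with $\alpha=0$. A Gaussian integration shows that the squared $L^2(\pi_p)$ norm of the difference is

$$\|g\|_{L^2}^2\,e^{-\|u\|^2}\,E\big[e^{u^\top A^\top A'u}-2e^{u^\top A^\top Bu}+e^{u^\top B^\top Bu}\big].$$

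The exponents lie in $[-\|u\|^2,\|u\|^2]$, where the exponential is Lipschitz. □

### Proof of Theorem 1

*Outline.* We cut the stream into blocks and follow the Fisher information of the states at the ends of the blocks (Step 1). It controls the accuracy through an inequality of van Trees type [11] (Step 2), as in the work of Barnes, Han and Özgür [2] on communication constraints. Step 3 is the central argument: a state with few bits retains only the part of the scores $\psi_i$ that can be predicted without knowing $V$. Step 4 evaluates this part, and Steps 5 and 6 conclude.

Couplings from Talagrand's inequality have been used for converse results in information theory, for example in [22]. The auxiliary Gaussian observations follow Eldan [9] and El Alaoui and Montanari [8]. Step 4 is a cavity computation, in a setting close to that of [1].

Let $k=\lceil\sqrt{s+p}\,\rceil$, so that

$$k\to\infty,\qquad k=o(p),\qquad s=o(kp).$$

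Keep the state constant after time $n$ and let $j^*=\lceil n/k\rceil$. Fix $\varepsilon\in(0,1]$. All terms $o(\cdot)$ below are uniform in $j\le j^*$ and in the position $i$ within a block. They may depend on $\varepsilon$.

**Step 1: the score of the states.** Write $\psi_i=\psi(y_i,\xi_i)$, $J_j=J(jk/p)$ and $\mathcal F_j=\sigma(X_0,\rho,W_k,\dots,W_{jk})$. Define

$$S_j^\circ=pP_VX_0+\sum_{i\le jk}P_VZ_i\psi_i^\top,\qquad S_j=E[S_j^\circ\mid V,\mathcal F_j],\qquad d_j=E\,\lambda_+\big(p^{-2}S_j^\top S_j-J_j\big).$$

Given $V$, the vector $P_VZ_i=P_Ve_i$ is centered and independent of $\psi_i$. The terms of $S_j^\circ$ are thus orthogonal in $L^2$, and $E\|S_j\|_F^2\le Cp^2$. Also $V^\top S_j=0$. Since $S_0=\sqrt p\,P_V\Xi J_0^{1/2}$, we have $d_0\to0$. We shall prove that $\max_jd_j\to0$.

Let $\mathbf Z$ and $\Psi$ be the $(k,p)$ and $(k,r)$ matrices with rows $Z_i^\top$ and $\psi_i^\top$, for $jk<i\le(j+1)k$. Given $(V,\mathcal F_j)$, this block is independent of the earlier observations. Moreover, $W_{(j+1)k}$ is determined by $\mathcal F_j$ and the block. Hence

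$$S_{j+1}=S_j+D,\qquad D=E[P_V\mathbf Z^\top\Psi\mid V,\mathcal F_{j+1}].$$

By Jensen's inequality and the same orthogonality,

$$E\|D\|_F^2\le Ckp,\qquad E\|S_j^\top D\|_F^2\le k\kappa\,E\|S_j\|_F^2\le Ckp^2.\tag{6}$$

**Step 2: the score bounds the accuracy.** Let $t$ be uniform on $[0,\varepsilon]$ and $\Xi'$ a standard Gaussian $(p,r)$ matrix, independent of each other and of everything else. Set

$$Y=\sqrt{tp}\,V+\Xi',\qquad\mathcal H=\mathcal F_j\vee\sigma(t,Y),\qquad B=E[V|\mathcal H].$$

Let $\Sigma$ be the conditional covariance matrix, given $\mathcal H$, of $V$ regarded as a vector of $\mathbb R^{pr}$. Lemma 7(i), with $a=b=V$ and $v=p\varepsilon$, gives

$$E\|\Sigma\|_F^2\le\frac r{p\varepsilon}.\tag{7}$$

For a continuously differentiable function $f$ of $(p,r)$ matrices and the uniform law $dV$,

$$\int P_V\nabla f\,dV=(p-r)\int Vf\,dV.$$

Indeed, given the other columns, each column of $V$ is uniform on a unit sphere of dimension $p-r$. The corresponding column of $P_V\nabla f$ is the gradient on this sphere, and the formula is the usual spherical integration by parts.

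Given $X_0,\rho,t,Y$ and the first $jk$ observations, $V$ has a density proportional to

$$f(V)=\exp\big(p\operatorname{tr}X_0^\top V+\sqrt{tp}\operatorname{tr}Y^\top V\big)\prod_{i\le jk}L(y_i,V^\top Z_i).$$

Here $P_V\nabla\log f=S_j^\circ+\sqrt{tp}\,P_V\Xi'$. Its conditional expectation given $(V,\mathcal H)$ is $\widetilde S=S_j+\sqrt{tp}\,P_V\Xi'$. Integration by parts and the tower property yield $E[\widetilde S|\mathcal H]=(p-r)B$.

Let $\mathcal J=(p-r)^{-2}E[\widetilde S^\top\widetilde S|\mathcal H]$. Since $V^\top\widetilde S=0$, Jensen's inequality gives, for all $u,u'\in\mathbb R^r$,

$$\|B(u+u')\|^2\le E\Big[\Big\|\frac{\widetilde Su}{p-r}+Vu'\Big\|^2\ \Big|\ \mathcal H\Big]=u^\top\mathcal Ju+\|u'\|^2.$$

Taking $u'=\mathcal Ju$ shows that $B^\top B\preceq I-(I+\mathcal J)^{-1}$. Consequently $\|B\|<1$ and

$$J_B:=(I-B^\top B)^{-1}-I\preceq\mathcal J.$$

In the expansion of $\widetilde S^\top\widetilde S$, the cross terms have expected norm $O(p^{3/2})$. The term $tp\,\Xi'^\top P_V\Xi'$ has expected norm at most $(\varepsilon+o(1))p^2$. By convexity of $\lambda_+$,

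$$E\,\lambda_+(J_B-J_j)\le d_j+\varepsilon+o(1).\tag{8}$$

**Step 3: what the memory can retain.** Augment the labels of the block with independent noises, and let

$$\Gamma=E\big[\Psi\mid\mathcal H,\ (\tilde y_i,Z_i)_{jk<i\le(j+1)k}\big].$$

We prove that, uniformly over deterministic symmetric matrices $\Phi$,

$$E\,\lambda_+\Big(\frac{D^\top D}{kp}-\Phi\Big)\le E\,\lambda_+\Big(\frac{\Gamma^\top\Gamma}k-\Phi\Big)+o(1).\tag{9}$$

Denote by $O$ the original observations $(y_i,Z_i)$ of the block. Given $(V,\mathcal F_j)$, their relative entropy with respect to $(\nu\otimes\gamma_p)^{\otimes k}$ is at most $k\kappa$, by (5). It follows that

$$\mathcal I(V;O|\mathcal F_j)\le k\kappa,\qquad E\,\mathrm{KL}(P_{\mathbf Z|\mathcal F_j}\|\gamma_{kp})\le k\kappa.$$

Conditioning also on the next state increases the second quantity by $\mathcal I(\mathbf Z;W_{(j+1)k}|\mathcal F_j)\le s\log2$.

Apply Lemma 7(iii) conditionally on $\mathcal F_{j+1}$, with a measurable choice of optimal coupling. It provides a matrix $G$, which is a function of $\mathcal F_{j+1}$, $\mathbf Z$ and a fresh independent random variable, such that

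$$G\text{ is standard Gaussian and independent of }\mathcal F_{j+1},\qquad E\|\Delta\|_F^2\le2(k\kappa+s),\quad\Delta=\mathbf Z-G.$$

Let $\mathcal G=\sigma(V)\vee\mathcal F_{j+1}$. By this independence, data processing and the chain rule,

$$\mathcal I(G;\mathcal G)=\mathcal I(G;V|\mathcal F_{j+1})\le\mathcal I(O;V|\mathcal F_{j+1})\le\mathcal I(O;V|\mathcal F_j)\le k\kappa.\tag{10}$$

We estimate the three terms of

$$\mathbf Z^\top\Psi=G^\top(\Psi-\Gamma)+\Delta^\top(\Psi-\Gamma)+\mathbf Z^\top\Gamma.$$

(a) Let $b$ be a column of $\Psi-\Gamma$, so that $E\|b\|^4\le Ck^2$. Let $a=E[G^\top b|\mathcal G]$, and write $a=\|a\|\hat a$ with $\hat a$ a $\mathcal G$-measurable unit vector. If $G$ were independent of $\mathcal G$, we would have $E\exp(\|G\hat a\|^2/4)=2^{k/2}$. The variational formula for relative entropy and (10) therefore give

$$E\|G\hat a\|^2\le4\,\mathcal I(G;\mathcal G)+2k\log2\le Ck.$$

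By the Cauchy–Schwarz inequality, $E\|a\|=E[b^\top G\hat a]\le Ck$. On the other hand,

$$E\|a\|^3\le(E\|G\|^{12})^{1/4}(E\|b\|^4)^{3/4}\le C(kp)^{3/2}.$$

Hence

$$E\|a\|^2\le(E\|a\|\,E\|a\|^3)^{1/2}\le Ckp\,(k/p)^{1/4}=o(kp).$$

(b) Add the fresh random variable to the conditioning that defines $\Gamma$. This leaves $\Gamma$ unchanged and makes $\Delta$ measurable. Then $\Delta^\top\Gamma$ is the best mean square predictor of $\Delta^\top\Psi$. Another predictor is $\Delta^\top\widetilde\Psi$, where $\widetilde\Psi$ has rows $\varepsilon^{-1/2}w_i^\top$. The matrix $\sqrt\varepsilon(\widetilde\Psi-\Psi)$ is standard Gaussian and independent of $\Delta$. Thus

$$E\|\Delta^\top(\Psi-\Gamma)\|_F^2\le\frac r\varepsilon\,E\|\Delta\|_F^2=o(kp).$$

(c) Let $D'=E[P_V\mathbf Z^\top\Gamma|\mathcal G]$. As $P_V$ is a $\mathcal G$-measurable contraction, (a) and (b) give $E\|D-D'\|_F^2=o(kp)$. With (6), this implies $E\|D^\top D-D'^\top D'\|=o(kp)$. By Jensen's inequality,

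$$D'^\top D'\preceq E\big[\|\mathbf ZP_V\|^2\,\Gamma^\top\Gamma\mid\mathcal G\big].$$

The norm $\|\mathbf ZP_V\|$ is that of a standard Gaussian $(k,p-r)$ matrix. Since $k=o(p)$, $\|\mathbf ZP_V\|^2/p$ tends to $1$ in $L^2$. Finally, $E\|\Gamma\|_F^4\le Ck^2$. The monotonicity and convexity of $\lambda_+$ now give (9).

**Step 4: evaluation of the predictable part.** We prove that

$$E\,\lambda_+\big(k^{-1}\Gamma^\top\Gamma-F_\varepsilon(J_B)\big)=o(1).\tag{11}$$

(a) *The other observations of the block hardly move the conditional mean.* For $i$ in the block, let $O_{-i}$ denote the other $k-1$ augmented observations and $\mathcal H_i=\mathcal H\vee\sigma(O_{-i})$. Let $B_i$ and $\Sigma_i$ be the conditional mean and covariance of $V$ given $\mathcal H_i$. The bound (7) also holds for $\Sigma_i$. Apply Lemma 7(ii) with $a=V$, then the chain rule and (5):

$$\begin{aligned}E\|B_i-B\|_F^2&=E\operatorname{tr}\Sigma-E\operatorname{tr}\Sigma_i=\frac2{p\varepsilon}\big(\mathcal I(V;Y_{p\varepsilon}|\mathcal F_j)-\mathcal I(V;Y_{p\varepsilon}|\mathcal F_j,O_{-i})\big)\\&\le\frac2{p\varepsilon}\,\mathcal I(V;O_{-i}|\mathcal F_j)\le\frac{2k\kappa}{p\varepsilon}=o(1).\end{aligned}$$

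Let $\langle\cdot\rangle_i$ denote the average over two independent matrices $V,V'$ drawn from the conditional law given $\mathcal H_i$. For a fixed $(p,r)$ matrix $A$ of norm at most $1$, each entry of $(V-B_i)^\top A$ has variance at most $\|\Sigma_i\|$. It follows that

$$\big\langle\|V^\top V'-B^\top B\|+\|V^\top B-B^\top B\|\big\rangle_i\le3r\|\Sigma_i\|^{1/2}+3\|B_i-B\|.$$

The right side has expectation $o(1)$. By Lemma 9, for every $f\in L^1(\pi_r)$,

$$E\,\|\langle T_Vf\rangle_i-T_Bf\|_{L^1(\pi_p)}=o(1).\tag{12}$$

(b) *Approximation of the rows of $\Gamma$.* Given $V$, the pair $(\tilde y_i,Z_i)$ is independent of $\mathcal H_i$. Its density given $\mathcal H_i$ is therefore $q=\langle T_V\widetilde L\rangle_i$. By Bayes' formula, the corresponding row $\Gamma_i^\top$ of $\Gamma$ is given by

$$\Gamma_i=(v/q)(\tilde y_i,Z_i),\qquad v=\langle T_V(\psi\widetilde L)\rangle_i.$$

Let $q_B=T_B\widetilde L$, $v_B=T_B(\psi\widetilde L)$ and $m_B=v_B/q_B$. Let $\chi_R$ be the projection onto the centered ball of radius $R$ in $\mathbb R^r$. The map $(v,q)\mapsto q\chi_R(v/q)=\chi_{Rq}(v)$ is $1$-Lipschitz in $v$ and $R$-Lipschitz in $q$. Hence

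$$q\,\|\chi_R(v/q)-\chi_R(m_B)\|\le\|v-v_B\|+2R\,|q-q_B|.$$

Set $m_i=\chi_R(m_B(\tilde y_i,Z_i))$. Integrating and using (12), we get $E\|\chi_R(\Gamma_i)-m_i\|=o(1)$ for fixed $R$. Since $E\|\Gamma_i\|^4\le C$,

$$E\|\Gamma_i\Gamma_i^\top-m_im_i^\top\|\le CR^{-2}+o(1).\tag{13}$$

(c) *Identification of $m_B$.* For fixed $B$, let $(\tilde y,\xi)$ have its original law and let $x$ have conditional law $N(B\xi,I-BB^\top)$. Then $(\tilde y,x)$ has density $q_B$, and $m_B=E[\psi|\tilde y,x]$. To see this, start from jointly Gaussian standard vectors $x,\xi$ with cross-covariance $B$ and an independent $\tilde y$ of law $\nu\otimes\gamma_r$, and multiply their law by $\widetilde L(\tilde y,\xi)$. After whitening its noise, $x$ is an observation of strength $B^\top(I-BB^\top)^{-1}B=J_B$. Thus

$$\int m_Bm_B^\top\,q_B\,d\pi_p=F_\varepsilon(J_B).\tag{14}$$

(d) *Law of large numbers.* Given $(V,\mathcal H)$, the $m_i$ are i.i.d. and bounded by $R$. With $M=E[m_im_i^\top|V,\mathcal H]$,

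$$E\Big\|\frac1k\sum_im_im_i^\top-M\Big\|\le\frac{R^2}{\sqrt k}.$$

Let $\Pi$ be the projector onto the range of $B$. The function $m_B$ depends on $x$ only through $\Pi x$. Under $\pi_p$, the conditional expectation of $T_V\widetilde L$ given $(\tilde y,\Pi x)$ is $T_{\Pi V}\widetilde L$. Using (14) and $\chi_R(m)\chi_R(m)^\top\preceq mm^\top$, we obtain

$$M\preceq F_\varepsilon(J_B)+R^2\,\|T_{\Pi V}\widetilde L-T_B\widetilde L\|_{L^1(\pi_p)}\,I.$$

By (7), $E\|\Pi V-B\|_F^2\le r^2E\|\Sigma\|=o(1)$. Lemma 9, applied given $(V,\mathcal H)$ with $A=A'=\Pi V$, shows that the $L^1$ norm above has expectation $o(1)$. Together with (13), this bounds the left side of (11) by $CR^{-2}+o(1)$. Letting $R\to\infty$ proves (11).

**Step 5: the recursion.** Combine (9), (11), Lemma 8 and (8):

$$E\,\lambda_+\Big(\frac{D^\top D}{kp}-F(J_j)\Big)\le C(d_j+\varepsilon)+o(1).$$

Since $F$ and $J(\cdot)$ are nondecreasing, $J_{j+1}\succeq J_j+(k/p)F(J_j)$. By (6), the cross terms in $p^{-2}S_{j+1}^\top S_{j+1}$ have expected norm $O(\sqrt k/p)=o(k/p)$. Therefore

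$$d_{j+1}\le d_j+\frac kp\big(Cd_j+C\varepsilon+o(1)\big).$$

As $j^*k/p\to\tau$ and $d_0\to0$, Gronwall's lemma gives $\limsup\max_{j\le j^*}d_j\le C\varepsilon$. The $d_j$ do not depend on $\varepsilon$, so $\max_jd_j\to0$.

**Step 6: conclusion.** Use Step 2 with $j=j^*$. The projector $\widehat\Pi$ is $\mathcal H$-measurable. By (7),

$$E\|\widehat\Pi(V-B)\|_F^2\le\sqrt{r\ell}\;E\|\Sigma\|_F=o(1).$$

Since $B^\top\widehat\Pi B\preceq B^\top B$, we get $E\lambda_+(V^\top\widehat\Pi V-B^\top B)\to0$. With $u=\lambda_+(J_B-J(\tau))$,

$$B^\top B=I-(I+J_B)^{-1}\preceq I-(I+J(\tau)+uI)^{-1}\preceq Q(\tau)+uI.$$

By (8) and Step 5, $Eu\le\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, the first assertion follows. For the second, take for $\widehat\Pi$ the projector onto the range of $\widehat V$ and use

$$(\widehat V-V)^\top(\widehat V-V)\succeq I-V^\top\widehat\Pi V.\tag{15}$$

□

### Proof of Theorem 2

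Fix $N$. We construct positive semidefinite matrices $K_j$, with $K_0=J_0$, such that in probability

$$V^\top U_j\to K_j,\qquad U_j^\top P_VU_j\to K_j.\tag{16}$$

This holds for $j=0$. Suppose it holds for $j$, and let $\omega=K_j\xi+K_j^{1/2}\zeta$, which is equivalent to an observation of strength $K_j$.

**Step 1: choice of the update.** Products of a bounded function of $y$ and a smooth compactly supported function of $\omega$ span a dense subspace of $L^2(y,\omega)$. Let $\phi_j(y,\omega)$ be the componentwise orthogonal projection of $\psi$ onto the span of finitely many such products. Take enough of them for

$$\Phi_j:=E[\phi_j\phi_j^\top]=E[\psi\phi_j^\top]\quad\text{to satisfy}\quad\|\Phi_j-F(K_j)\|\le h.$$

Define $(A_j)_{ab}=E[\partial\phi_{j,b}/\partial\omega_a]$ and $K_{j+1}=K_j+h\Phi_j$. Integration by parts in $\xi$ gives

$$E[\xi\phi_j^\top]=\Phi_j+K_jA_j.$$

**Step 2: induction.** Given $(V,U_j)$, the observations of the next mini-batch are i.i.d. By (16) and the law of large numbers,

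$$V^\top U_{j+1}\to K_j(I-hA_j)+h(\Phi_j+K_jA_j)=K_{j+1}.$$

Let $\Pi$ be the projector onto the range of $P_VU_j$, and write $\phi^i=\phi_j(y_i,U_j^\top Z_i)$. The law of large numbers and Gaussian integration by parts give

$$\frac1p\sum_i\Pi e_i\,\phi^{i\top}=hP_VU_jA_j+o_P(1).$$

Consequently,

$$P_VU_{j+1}=P_VU_j+\frac1p\sum_i(P_V-\Pi)e_i\,\phi^{i\top}+o_P(1).$$

Given $(V,U_j)$, the Gaussian vectors $(P_V-\Pi)e_i$ are independent of the $\phi^i$. The second term is orthogonal to the first, and its Gram matrix tends to $h\Phi_j$. This proves (16) for $j+1$.

**Step 3: output and rounding.** Let $\widehat V=U_N(I+K_N)^{-1}$, replaced by $0$ if its norm exceeds $2$. By (16), both $V^\top\widehat V$ and $\widehat V^\top\widehat V$ tend to $I-(I+K_N)^{-1}$.

Store each entry as a multiple of $p^{-3}$ in $[-p^2,p^2]$. The running sums are $O_P(\sqrt p)$, so overflow has vanishing probability. The rounding error in one mini-batch is $o(1)$ in Frobenius norm and does not affect (16). The number of bits is $O(p\log p)$, uniformly in $N$.

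The $K_j$ form an Euler scheme for (2), so $K_N\to J(\tau)$ when $N\to\infty$. Letting $N$ grow slowly enough with $p$ gives the stated limits. The error matrix then tends to $I-Q(\tau)$, in mean as well since it is bounded. Inequality (15) and Theorem 1 give the assertion on the projector. □

### Proof of Corollary 3

For diagonal $J$, Gaussian conditioning shows that $F(J)$ is diagonal, with

$$F_{aa}(J)=\frac{\theta_a^2J_{aa}}{1+(1+\theta_a)J_{aa}}.$$

Integrating (2) and applying Theorems 1 and 2 proves (i).

For (ii), normalize $X_0$. Let $c_i=V^\top X_i$, $\omega_i=Z_i^\top X_{i-1}$ and $\alpha(t)=\theta/(1+(1+\theta)J(t))$. Writing $\alpha=\alpha(i/p)$,

$$c_i^2=\frac{(c_{i-1}+a_i\omega_i\xi_i)^2}{1+2a_i\omega_i^2+a_i^2\omega_i^2\|Z_i\|^2}=c_{i-1}^2+\frac1p\big(2\alpha c_{i-1}\omega_i\xi_i-(2\alpha+\alpha^2)c_{i-1}^2\omega_i^2\big)+R_i.$$

The denominator is at least $1$ and $\|Z_i\|^2=p+O_{L^4}(\sqrt p)$, so $E|R_i|=O(p^{-3/2})$. Rounding the coordinates to multiples of $p^{-3}$, with renormalization before each use, only adds a smaller error.

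Given $V$ and the past, $E[\omega_i\xi_i]=(1+\theta)c_{i-1}$ and $E[\omega_i^2]=1+\theta c_{i-1}^2$. The martingale terms have total variance $O(1/p)$. By Gronwall's lemma, $c_n^2$ converges in probability to $q(\tau)$, where

$$q'=2\alpha\theta q(1-q)-\alpha^2q(1+\theta q),\qquad q(0)=\frac{J_0}{1+J_0}.$$

For $q=J/(1+J)$, we have $\alpha=\theta(1-q)/(1+\theta q)$. The right side then equals $\theta^2q(1-q)^2/(1+\theta q)=F(J)/(1+J)^2$. Hence $q=J/(1+J)$ is the solution. □

### Proof of Corollary 4

For $\tau\theta^2>1$, the squared cosine between $V$ and the leading sample eigenvector converges to $(\tau\theta^2-1)/(\tau\theta^2+\theta)$ [3, 21]. Equating it to $1-\delta$ gives $\tau^{\rm all}(\delta)$. Corollary 3(i), with $J=(1-\delta)/\delta$, gives $\tau^*(\delta)$. □

### Proof of Corollary 5

For any fixed $\mu$ and $\Lambda$, a process reading $\mu+\Lambda Z_i$ is a process reading $Z_i$. Theorem 1 therefore applies.

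Conversely, let $Z_i'=\mu+\Lambda Z_i$ and let $\overline Z'_i$ be the running mean. Given $V$, the vectors

$$\sqrt{(i-1)/i}\;\big(Z_i'-\overline Z'_{i-1}\big),\qquad i\ge2,$$

are i.i.d. with the law of $\Lambda Z$. Estimate the variance of each coordinate from the first $\lceil\sqrt p\,\rceil$ of them. The largest coordinate of $V$ is $o_P(1)$. By chi-square tail bounds, the diagonal matrix $\widehat\Lambda$ of estimated standard deviations thus satisfies $\|\widehat\Lambda^{-1}\Lambda-I\|=o_P(1)$.

Run (3), with $N$ fixed, on the remaining vectors multiplied by $\widehat\Lambda^{-1}$. Each mini-batch matrix has norm $O_P(\sqrt p)$ and differs by $o_P(\sqrt p)$ in norm from an exactly standardized one. Since $\phi_j$ is bounded and Lipschitz, each update changes by $o_P(1)$ in Frobenius norm, and (16) still holds. The means and variances take $O(p\log p)$ bits with the same rounding. The end of the proof of Theorem 2 applies. □

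### Proof of Corollary 6

Here $\psi=(y-\xi)/\sigma^2$. Given an observation $\omega$ of strength $J$, the variable $\xi$ is Gaussian with variance $(1+J)^{-1}$. Hence

$$E[\psi|y,\omega]=\frac{y-E[\xi|\omega]}{\sigma^2+(1+J)^{-1}},\qquad\frac1{F(J)}=\sigma^2+\frac1{1+J},$$

and (4) gives $\tau^*(\delta)$. For $\tau>1$, the error of the least squares estimator is isotropic, and its squared norm has the law of $\sigma^2\chi^2_p/\chi^2_{n-p+1}$ with independent chi-square variables. The squared tangent of its angle with $V$ thus converges to $\sigma^2/(\tau-1)$. Equating this limit to $\delta/(1-\delta)$ ends the proof. □
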